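# THE COST OF MATRIX-FREE PRECONDITIONING FOR SADDLE POINT SYSTEMS WITH ILL-CONDITIONED WEIGHTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many products with the constraint matrix and its transpose are needed to solve a saddle point system in exact arithmetic, when all operations with the positive definite (1,1) block are free. Let the eigenvalues of that block lie in $p$ layers. Let $\chi$ bound the condition number of the associated least squares problem over all order-preserving changes of the weights. We prove that every method, deterministic or randomized, needs $\Omega(\chi p\log(1/\varepsilon))$ products in the worst case to reach accuracy $\varepsilon$, provided that $p\ge4$, $\chi\ge C$ and $\varepsilon\le(\chi p)^{-C}$ for an absolute constant $C$. We also give a method that reaches forward error $\varepsilon$ with $O(\chi p\log\chi\,(\log(1/\varepsilon)+p\log\chi))$ products, however far apart the layers are. The worst-case cost of a digit as $\varepsilon\to0$ is therefore $\chi p$, up to a factor of order $\log\chi$. In particular, no matrix-free method has a convergence rate that depends on $\chi$ alone. The lower bound already holds for predictor steps on the central paths of diagonal semidefinite programs.

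**Key words.** saddle point systems, preconditioners, weighted least squares, lower bounds, semidefinite programming

**AMS subject classifications.** 65F08, 65F10, 68Q17, 90C22

## 1. Introduction.

We are concerned with the linear system

$$
\begin{bmatrix}E^{-1}&A^T\\ A&0\end{bmatrix}\begin{bmatrix}x\\ y\end{bmatrix}=\begin{bmatrix}b\\ 0\end{bmatrix}. \tag{1.1}
$$

Here $E$ is $n\times n$, symmetric positive definite and possibly very ill-conditioned. The matrix $A$ is $m\times n$, has rank $m$, and is scaled so that $\|A\|\le1$. Write $M=AEA^T$ for the dual Schur complement. The second block of the solution, $y^*=M^{-1}AEb$, minimizes $\|A^Ty-b\|_E$. In interior point methods the weight matrix $E$ is known and easy to manipulate, while products with $A$ can be expensive.

Greif and Overton [7] examined the augmented preconditioner $\operatorname{diag}(E^{-1}+\beta A^TA,\ \beta^{-1}I)$; see also [6]. An eigenvalue $\sigma$ of $M$ produces the eigenvalue $-\beta\sigma/(1+\beta\sigma)$ in the outer iteration and the eigenvalue $1+\beta\sigma$ in the inner one. A value of $\beta$ that helps one iteration therefore hurts the other. They analyzed low-rank modifications that use fewer rows of $A$, and left the minimization of the overall cost open.

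Perturbation theory gives some reason to hope that this cost need not depend on the weights. Define

$$
\chi(A,E)=\sup_f\big\|(Af(E)A^T)^{-1}Af(E)\big\|, \tag{1.2}
$$

where $f$ ranges over the positive nondecreasing functions. For diagonal $E$, this is at most the supremum over all positive diagonal weights, which is finite by a theorem of Stewart [11] and Todd [12].

Vavasis [14] gave a direct method with an error bound that is independent of the weights. Bobrovnikova and Vavasis [1] pursued the same goal with an iterative method. They group the weights into layers and apply MINRES to an enlarged system. For semidefinite programs, Toh [13] and Chiu and Zhang [3] obtained reformulations that remain well conditioned near the solution, under strict complementarity and further regularity assumptions.

This raises our question. If $\chi(A,E)$ is moderate, can some preconditioner give a convergence rate that is independent of $E$? If not, what is the best possible rate?

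We say that $E$ has *at most $p$ layers* if its spectrum can be covered by $p$ intervals of the form $[e,2e]$. A *matrix-free method* is given $E$, $b$ and a bound $\chi\ge\chi(A,E)$. It has access to $A$ only through products with $A$ and $A^T$, and we count only these products. It may be adaptive and randomized, and may do any other computation in exact arithmetic. Reading a row of $A$ costs one product. The model thus contains the inner-outer schemes of [7], including their low-rank modifications. We consider two criteria for the output $y$:

$$
\|y-y^*\|\le\varepsilon\|b\|\quad\text{(forward error)},\qquad
\|y-y^*\|_M\le\varepsilon\|b\|_E\quad\text{(energy error)}.
$$

Dereziński, Epperly and Meyer [5] proved that randomized methods need $\Omega(\operatorname{cond}(A)\log(1/\varepsilon))$ products to solve a general linear system. Taking $E=I$ gives the lower bound $\Omega(\chi\log(1/\varepsilon))$ here, which says nothing about the weights. Our main result, Theorem 3.5, multiplies this bound by the number of layers. For either criterion,

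$$
\Omega\big(\chi\,p\,\log(1/\varepsilon)\big)
$$

products are necessary when $\chi\ge C$, $p\ge4$ and $\varepsilon\le(\chi p)^{-C}$. Although (1.1) has a single right-hand side, it can be as expensive as $p$ unrelated systems, and this is so for every additional digit.

In Section 2 we construct a method whose cost for forward error matches this bound up to a factor $O(\log\chi)$, once $\varepsilon\le\chi^{-p}$ as well. Section 3 proves the lower bound and restates it in terms of the condition number of $E$. Section 4 treats interior point methods.

Throughout, norms are Euclidean or spectral, $\|v\|_B=(v^TBv)^{1/2}$, and $B^+$ is the pseudoinverse. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. We assume $\chi\ge2$ and $0<\varepsilon\le1/2$.

## 2. Preconditioning with several augmentation parameters.

We begin with an auxiliary solver that uses a geometric sequence of values of $\beta$. Such sequences of regularized matrices occur in [9]. The induction below adapts the usual V-cycle argument, in the form given by Lottes [10].

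We need one fact from [10, Corollary 3.4 and Appendix A]. The scaled Chebyshev polynomial $\pi$ of the fourth kind and degree $\nu$ satisfies

$$
\pi(0)=1,\qquad \pi(t)^2\big(1+\tfrac43\nu(\nu+1)t\big)\le1\quad(0\le t\le1). \tag{2.1}
$$

**LEMMA 2.1.** *Suppose $\chi(A,E)\le\chi$ and $\operatorname{cond}(E)\le\kappa$, where $\kappa\ge2$. For any $g$, a vector $y$ with $\|y-M^{-1}g\|_M\le\varepsilon\|M^{-1}g\|_M$ can be computed with $O(\chi\log\kappa\log(1/\varepsilon))$ products.*

*Proof.* Scale $E$ so that $\|E\|=1$. Put $F(\beta)=(E^{-1}+\beta I)^{-1}$ and $M(\beta)=AF(\beta)A^T$. Then $\beta M(\beta)\preceq I$, and by (1.2),

$$
0\preceq\frac{d}{d\beta}M(\beta)^{-1}=M(\beta)^{-1}AF(\beta)^2A^TM(\beta)^{-1}\preceq\chi^2I. \tag{2.2}
$$

Let $\beta_j=2^j$ and $M_j=M(\beta_j)$ for $0\le j\le J=\lceil\log_2\kappa\rceil$. Take $\nu=\lceil2\chi\rceil$ and $P_j=\pi(\beta_jM_j)$, and define

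$$
B_{J+1}=2\chi^2\beta_JI,\qquad B_j=P_jB_{j+1}P_j+(I-P_j^2)M_j^{-1}.
$$

The last term is a polynomial in $M_j$. Hence applying $B_0$ costs $O(\chi\log\kappa)$ products.

We claim that, for $j=J,\dots,0$,

$$
M_j^{-1}\preceq B_{j+1}\preceq2M_j^{-1}+2\chi^2\beta_jI. \tag{2.3}
$$

For $j=J$ this follows from $F(\beta_J)\succeq I/(2\beta_J)$ and $AA^T\succeq\chi^{-2}I$; the latter is (1.2) with $f=1$. If (2.3) holds for $j$, then (2.1) gives

$$
M_j^{-1}\preceq B_j\preceq M_j^{-1}\big[I+P_j^2(I+2\chi^2\beta_jM_j)\big]\preceq2M_j^{-1}.
$$

By (2.2), this implies (2.3) for $j-1$.

Finally, $M/2\preceq M_0\preceq M$, so $M^{-1}\preceq B_0\preceq4M^{-1}$. Apply the conjugate gradient method with preconditioner $B_0$. ∎

This solver pays for every gap in the spectrum of $E$, at every digit. We now remove the cost of large gaps.

**LEMMA 2.2.** *Let $\Pi$ project onto the eigenvectors of $E$ whose eigenvalues exceed a given threshold. Every nonzero singular value of $\Pi A^T$ is at least $1/\chi(A,E)$.*

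*Proof.* Let $h=\Pi A^Ty$. Let $y_t$ solve the least squares problem with data $h$ and weight matrix $\Pi+t(I-\Pi)$, where $0<t<1$. Then $\|y_t\|\le\chi(A,E)\|h\|$. Comparison with $y$ gives $\|\Pi A^Ty_t-h\|^2\le t\|A^Ty\|^2$. A limit point $y_0$ as $t\to0$ therefore satisfies $\Pi A^Ty_0=h$ and $\|y_0\|\le\chi(A,E)\|h\|$. ∎

As in [1], we introduce auxiliary unknowns. Each group of weights gets its own copy of $y$, and the copies are reconciled by the method of multipliers [8].

**THEOREM 2.3.** *Suppose $\chi(A,E)\le\chi$ and $E$ has at most $p$ layers. A deterministic matrix-free method attains forward error $\varepsilon$ with*

$$
O\big(\chi\,p\log\chi\,(\log(1/\varepsilon)+p\log\chi)\big)
$$

*products, regardless of $\operatorname{cond}(E)$.*

*Proof.* Put $\eta=1/100$. Cut the spectrum of $E$ wherever the ratio of consecutive eigenvalues exceeds $400\chi^2/\eta^2$. This gives $s\le p$ groups, numbered from the largest eigenvalues to the smallest. Let $a_i$ and $\bar a_i$ be the smallest and largest eigenvalues in group $i$. Let $\Pi_i$ project onto the first $i$ groups, with $\Pi_0=0$, and define

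$$
E_i=E(\Pi_i-\Pi_{i-1}),\qquad \omega_i=\chi^2\bar a_i/\eta^2,\qquad M_i=A(\omega_i\Pi_{i-1}+E_i)A^T.
$$

The choice of cuts gives

$$
\rho_i:=\sqrt{\omega_{i+1}/a_i}\le\frac1{20},\qquad\sum_i\log(\omega_i/a_i)=O(p\log\chi). \tag{2.4}
$$

*Solving with $M_i$.* The range of $M_i$ is that of $A\Pi_i$. By Lemma 2.2, its nonzero eigenvalues are at least $a_i/\chi^2$. Put $\alpha_i=\eta a_i/(2\chi^2)$ and $\widehat M_i=M_i+\alpha_iA(I-\Pi_i)A^T$. Since $M_i\preceq\widehat M_i\preceq M_i+\alpha_iI$, every $g$ in the range of $M_i$ satisfies

$$
\|\widehat M_i^{-1}g-M_i^+g\|_{M_i}\le\tfrac\eta2\|g\|_{M_i^+},\qquad\|g\|_{\widehat M_i^{-1}}\le\|g\|_{M_i^+}.
$$

The weight matrix in $\widehat M_i$ is a positive nondecreasing function of $E$, so it inherits the bound $\chi$. Lemma 2.1 therefore computes $M_i^+g$ to relative accuracy $\eta$ in the seminorm $\|\cdot\|_{M_i}$. Doing this once for each $i$ costs $O(\chi p\log\chi)$ products, by (2.4).

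*The iteration.* We maintain $y_i\in\mathbb R^m$ and $v_i\in\operatorname{range}\Pi_{i-1}$, all initially zero, with $y_0=0$ and $v_{s+1}=0$. The residuals are

$$
g_i=A\big[E_i(b-A^Ty_i)-v_i+v_{i+1}\big],\qquad h_i=\Pi_{i-1}A^T(y_{i-1}-y_i).
$$

Note that $g_i\in\operatorname{range}M_i$ and $h_i\in\operatorname{range}(\Pi_{i-1}A^T)$. A sweep computes, simultaneously for all $i$, the increments

$$
\Delta y_i\approx M_i^+(g_i+\omega_iAh_i),\qquad\Delta v_i=\omega_i(\Pi_{i-1}A^T\Delta y_i-h_i),
$$

where the first is computed to relative accuracy $\eta$.

Put $G_i=\|g_i\|_{M_i^+}$, $H_i=\sqrt{\omega_i}\|h_i\|$ and $r_i=4G_i+H_i$. First consider the effect of block $i$ on its own residuals, and mark the resulting quantities with primes. We have $g_i'=g_i+\omega_iAh_i-M_i\Delta y_i$, so

$$
G_i'\le\eta(G_i+H_i).
$$

The vector $M_i^+\omega_iAh_i$ minimizes $\omega_i\|\Pi_{i-1}A^Ty-h_i\|^2+\|A^Ty\|_{E_i}^2$. By Lemma 2.2, the minimum is at most $\bar a_i\chi^2\|h_i\|^2=\eta^2H_i^2$. Consequently

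$$
H_i'\le\eta H_i+G_i+\eta(G_i+H_i),\qquad r_i'\le0.31\,r_i.
$$

Next consider the neighboring blocks. We have $\|\Delta y_i\|_{M_i}\le2r_i$ and $\|\Delta v_i\|=\sqrt{\omega_i}H_i'\le\sqrt{\omega_i}\,r_i$. The change $\Pi_iA^T\Delta y_i$ in $h_{i+1}$ thus adds at most $2\rho_ir_i$ to $r_{i+1}$. The change $A\Delta v_i$ in $g_{i-1}$ adds at most $4\rho_{i-1}r_i$ to $r_{i-1}$.

Set $\theta_1=\omega_1^{-1/2}$ and $\theta_{i+1}=\theta_i/(20\rho_i)$. A sweep multiplies $\Psi=\sum_i\theta_ir_i$ by at most $0.31+0.1+0.2<2/3$.

*The error.* As the residuals vanish, $\Pi_iA^T(y_i-y_s)\to0$ for each $i$. Summing the $g_i$ then gives $AE(b-A^Ty_s)\to0$, so $y_s\to y^*$.

Since $\theta_i\sqrt{\omega_i}\le1$, the initial value of $\Psi$ is at most $4s\|b\|$. Moreover,

$$
\|\Delta y_s\|\le\frac{2\chi\Psi}{\theta_s\sqrt{a_s}},\qquad\theta_s\sqrt{a_s}=20^{1-s}\prod_i\sqrt{a_i/\omega_i}\ge\chi^{-Cp}.
$$

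Summing the remaining increments shows that $O(\log(1/\varepsilon)+p\log\chi)$ sweeps suffice. ∎

## 3. A lower bound for all matrix-free methods.

The method above does separate work for each layer. One might try to serve many layers with one product, by giving them different magnitudes within a single vector. We show that in the worst case this cannot save more than a constant factor.

The proof follows two error profiles across the layers, one primal and one dual. They are tied together so that, between adjacent layers, at least one of them is steep. Lowering a steep profile consumes a certain volume, and each product supplies only a limited amount of it. The following lemma is the geometric part of this argument.

**LEMMA 3.1.** *Let $\Pi$ and $\widehat\Pi$ be orthogonal projectors with $\operatorname{range}\Pi\subseteq\operatorname{range}\widehat\Pi$. Let $x,v_1,\dots,v_q$ be vectors such that the $\Pi v_t$ are linearly independent. Define*

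$$
X(t)=\operatorname{dist}\big(\Pi x,\operatorname{span}\{\Pi v_s:s\le t\}\big),\qquad
\ell(t)=\operatorname{dist}\big(\Pi v_t,\operatorname{span}\{\Pi v_s:s<t\}\big),
$$

*and define $\widehat X,\widehat\ell$ in the same way from $\widehat\Pi$. Then $X\le\widehat X$ and $\ell\le\widehat\ell$. If $t_1<t_2$, $\lambda>1$, $\widehat X(t_1)>0$ and $\max\{X(t_1),\widehat X(t_2)\}\le\widehat X(t_1)/\lambda$, then*

$$
\prod_{t_1<t\le t_2}\frac{\widehat\ell(t)}{\ell(t)}\ge\frac{\lambda-1}2.
$$

*Proof.* The first assertion holds because $\Pi$ is a contraction. For the second, take the quotient of the range of each projector by the span of the projections of $v_1,\dots,v_{t_1}$. Then $\Pi$ induces a contraction $\phi$ from the quotient for $\widehat\Pi$ to the quotient for $\Pi$.

Restrict $\phi$ to the span of the classes of $v_{t_1+1},\dots,v_{t_2}$. The product of its singular values is the volume ratio $\prod\ell(t)/\widehat\ell(t)$. All singular values are at most one, so this product is at most the smallest of them.

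Let $u$ be the vector in this span that is closest to the class of $x$. Then $\|u\|\ge\widehat X(t_1)-\widehat X(t_2)$ and $\|\phi u\|\le X(t_1)+\widehat X(t_2)$. The smallest singular value is therefore at most $2/(\lambda-1)$. ∎

We now construct the hard systems. Fix integers $\gamma\ge8$, $k\ge2$ and $N$, and put

$$
\lambda=100\gamma k,\qquad\delta=\lambda^{-2},\qquad e_j=\lambda^{-16j},\qquad d=(\gamma+2)kN.
$$

Consider the Euclidean spaces

$$
\mathcal U=\mathcal U_0\oplus\dots\oplus\mathcal U_k,\qquad\mathcal V=\mathcal V_1\oplus\dots\oplus\mathcal V_{k+1}.
$$

The summands $\mathcal U_0$ and $\mathcal V_{k+1}$ have dimension $\gamma kN$, and all others have dimension $N$. Let $\Pi_j$ now denote the projector onto $\mathcal U_0\oplus\dots\oplus\mathcal U_j$, and $\Pi_j'$ the projector onto $\mathcal V_j\oplus\dots\oplus\mathcal V_{k+1}$. Let $D$ equal the identity on $\mathcal U_0$ and $\delta I$ on the other summands. Let $D'$ equal the identity on $\mathcal V_{k+1}$ and $\delta I$ on the other summands.

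Draw matrices $S:\mathbb R^d\to\mathcal U$, $S':\mathbb R^d\to\mathcal V$ and $G:\mathcal U\to\mathcal V$. The block of $G$ from $\mathcal U_j$ to $\mathcal V_i$ is zero if $i<j$. All other entries of the three matrices are independent centered Gaussians of variance $1/d$. Set $T=\delta D'GD$, and for $y=(w,r)\in\mathbb R^d\oplus\mathcal V$ define

$$
A^Ty=\big(w,\ Sw,\ r,\ S'^T(r-TSw)\big),\qquad
E=\operatorname{diag}(e_{k+1}I,\ E_{\mathcal U},\ E_{\mathcal V},\ e_0I). \tag{3.1}
$$

Here $E_{\mathcal U}=e_jI$ on $\mathcal U_j$ and $E_{\mathcal V}=e_jI$ on $\mathcal V_j$. Thus $E$ has $k+2$ distinct eigenvalues, and $n=2m=(4\gamma+6)kN$. We postpone the normalization of $A$.

The singular values of an $a\times a'$ standard Gaussian matrix, $a\le a'$, lie within $\sqrt a+t$ of $\sqrt{a'}$ with probability at least $1-2e^{-t^2/2}$ [4, Theorem II.13]. Hence, except with probability $Ck^2e^{-cN}+Ce^{-cN/\gamma}$, the following event $\mathcal A$ occurs:

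- all singular values of $S$ and $S'$ lie in $[1/(8\gamma),2]$;
- each block of $G$ has norm at most $3$.

On $\mathcal A$, multiplying the nonzero blocks of $T$ by scalars in $[0,1]$ always gives a matrix of norm at most $\tau=3(k+1)\delta$.

**LEMMA 3.2.** *On $\mathcal A$, the singular values of $A$ lie in $[1,3]$, and $\chi(A,E)\le C\gamma$.*

*Proof.* The first statement follows directly from (3.1). For the second, write $f(E)=\operatorname{diag}(f_-I,F_{\mathcal U},F_{\mathcal V},f_+I)$ and $b=(b_1,b_2,b_3,b_4)$. The normal equations for these weights are

$$
\begin{aligned}
f_-(w-b_1)+S^T\big[F_{\mathcal U}(Sw-b_2)+T^TF_{\mathcal V}(r-b_3)\big]&=0,\\
F_{\mathcal V}(r-b_3)+f_+S'\big[S'^T(r-TSw)-b_4\big]&=0.
\end{aligned} \tag{3.2}
$$

They can be rewritten as

$$
\begin{aligned}
w-b_1&=S^T(SS^T+f_-F_{\mathcal U}^{-1})^{-1}\big[b_2-Sb_1-F_{\mathcal U}^{-1}T^TF_{\mathcal V}(r-b_3)\big],\\
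r-b_3&=(S'S'^T+F_{\mathcal V}/f_+)^{-1}S'\big[b_4+S'^T(TSw-b_3)\big].
\end{aligned}
$$

For any $\Delta\succeq0$ we have $\|S^T(SS^T+\Delta)^{-1}\|^2\le\|(SS^T+\Delta)^{-1}\|\le64\gamma^2$, and likewise for $S'$. Since $f$ is nondecreasing and $T$ is block triangular, $\|F_{\mathcal V}TF_{\mathcal U}^{-1}\|\le\tau$. Therefore

$$
\|w-b_1\|\le8\gamma\big(3\|b\|+\tau\|r-b_3\|\big),\qquad\|r-b_3\|\le8\gamma\big(3\|b\|+4\tau\|w\|\big).
$$

As $32\gamma\tau\le1/2$, it follows that $\|(w,r)\|\le C\gamma\|b\|$. ∎

From now on $b$ is a fixed vector and $y^*=(w^*,r^*)$. Define

$$
\xi=Sw^*,\quad\zeta=E_{\mathcal V}(r^*-b_3),\qquad
u=(\tilde\xi,\tilde\zeta)=(E_{\mathcal U}^{1/2}\xi,\ E_{\mathcal V}^{-1/2}\zeta),\qquad
\widetilde T=E_{\mathcal V}^{1/2}TE_{\mathcal U}^{-1/2}.
$$

Take $f(E)=E$ in (3.2), and multiply the two equations by $(SS^T)^{-1}S$ and $(e_0S'S'^T)^{-1}$, respectively. After scaling we obtain

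$$
(I+J)u=g,\qquad J=\begin{bmatrix}J_1&\widetilde T^T\\-\widetilde T&J_2\end{bmatrix}, \tag{3.3}
$$

where

$$
J_1=e_{k+1}E_{\mathcal U}^{-1/2}(SS^T)^{-1}E_{\mathcal U}^{-1/2},\qquad
J_2=e_0^{-1}E_{\mathcal V}^{1/2}(S'S'^T)^{-1}E_{\mathcal V}^{1/2},
$$

$$
g=\Big(E_{\mathcal U}^{1/2}b_2+e_{k+1}E_{\mathcal U}^{-1/2}(SS^T)^{-1}Sb_1,\ \ E_{\mathcal V}^{1/2}\big[(S'S'^T)^{-1}S'b_4-b_3\big]\Big).
$$

The quantities $J_1,J_2,g$ do not depend on $G$. The symmetric part of $J$ is positive semidefinite, so $\|(I+J)^{-1}\|\le1$ for every $G$.

On $\mathcal A$, the two terms of $g$ involving $b_1$ and $b_4$ have norm at most $8\gamma\lambda^{-8}\|b\|_E$. Also $\|J\|\le\tau+64\gamma^2\lambda^{-16}$. These bounds give

$$
\|J\|\le\frac1{100\lambda},\qquad\|\tilde\xi-E_{\mathcal U}^{1/2}b_2\|\le\frac{\|b\|_E}\lambda. \tag{3.4}
$$

Fix a deterministic method that runs for $q\le N/2$ rounds. In each round it may request both $A^T(w,r)$ and

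$$
Ax=\big(x_1+S^T(x_2-T^TS'x_4),\ x_3+S'x_4\big).
$$

In round $t$, choose a unit vector $w_t$, orthogonal to $w_1,\dots,w_{t-1}$, such that $w\in\operatorname{span}\{w_1,\dots,w_t\}$. Choose $w_t'$ from $x_4$ in the same way. Put $v_t=DSw_t$ and $v_t'=D'S'w_t'$. We reveal, in this order,

$$
Sw_t,\quad Gv_t,\quad S'^T(r-TSw),\quad S'w_t',\quad G^Tv_t',\quad S^T(x_2-T^TS'x_4).
$$

Together with the earlier observations, these determine both requested products.

Each observation is a linear measurement of $(S,S',G)$ chosen from the preceding ones. We use the standard conditioning principle for such measurements, which also underlies [2]. Given the observations, consider any subspace that is determined by them and is orthogonal to all measured functionals. The component of $(S,S',G)$ in this subspace retains its original Gaussian law and is independent of the complementary component.

Let $X_j(t)$ and $\ell_j(t)$ be the quantities of Lemma 3.1 for the projector $\Pi_j$, the vector $D\xi$ and the sequence $v_t$. Let $Z_j(t)$ and $\ell_j'(t)$ be those for $\Pi_j'$, $D'\zeta$ and $v_t'$. Thus $X_j$ and $\ell_j$ are nondecreasing in $j$, while $Z_j$ and $\ell_j'$ are nonincreasing. We first bound the volume that the method can obtain.

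**LEMMA 3.3.** *On $\mathcal A$, outside an event of probability $CNe^{-cN}$, all $\ell_j(t)$ and $\ell_j'(t)$ lie in $[1/2,2]$, and*

$$
\sum_{t=1}^q\left(\log\frac{\ell_k(t)}{\ell_0(t)}+\log\frac{\ell_1'(t)}{\ell_{k+1}'(t)}\right)\le\frac{10q}\gamma. \tag{3.5}
$$

*Proof.* We treat $S$; the argument for $S'$ is identical. The upper bound follows from $\|v_t\|\le2$.

Let $S_0=\Pi_0S$, and let $\Gamma$ project onto the row space of $S_0$. Condition on the observations made before $Sw_t$ is revealed. Let $P$ project onto the subspace of $\mathcal U_0$ orthogonal to all $Sw_s$, $s<t$, and to all vectors previously multiplied by $S^T$. Its rank is at least $\gamma kN-2q$. Let $Q$ project onto $\{w_1,\dots,w_{t-1}\}^\perp$. Then $PS=PSQ$ is a fresh Gaussian matrix from $\operatorname{range}Q$ to $\operatorname{range}P$.

The following two statements now hold except with probability $Ce^{-cN}$, by chi-squared tail bounds.

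First, $\ell_0(t)\ge\|PSw_t\|\ge1/2$.

Second, the squared distance from $w_t$ to the row space $\mathcal R$ of $PS$ is at most $4/\gamma$. Indeed, $\mathcal R$ is a uniformly random subspace of codimension at most $2.5kN$ in $\operatorname{range}Q$, whose dimension is at least $\gamma kN$.

The space $\mathcal R$ lies in $\operatorname{range}\Gamma$ and is orthogonal to $\Gamma w_s$ for $s<t$. Hence the squared distance from $\Gamma w_t$ to the span of the earlier $\Gamma w_s$ is at least $1-4/\gamma$. With $W=[w_1,\dots,w_q]$ and $\Xi=W^T\Gamma W\preceq I$, this gives

$$
\det\Xi\ge(1-4/\gamma)^q\ge e^{-8q/\gamma}.
$$

On $\mathcal A$ we have $S^TD^2S\preceq S_0^TS_0+4\delta^2I$ and $S_0^TS_0\succeq(8\gamma)^{-2}\Gamma$. Therefore

$$
\prod_{t=1}^q\frac{\ell_k(t)^2}{\ell_0(t)^2}
=\frac{\det(W^TS^TD^2SW)}{\det(W^TS_0^TS_0W)}
\le\det\big(I+256\gamma^2\delta^2\,\Xi^{-1}\big)
\le\frac{(1+1/\gamma)^q}{\det\Xi}\le e^{9q/\gamma}.
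$$

Taking logarithms and adding the bound for $S'$ proves (3.5). ∎

Next we show that the primal and dual errors remain comparable in every layer and at every time. The factor in the comparison must not deteriorate as the errors become small.

**LEMMA 3.4.** *On $\mathcal A$, outside an event of probability $CkNe^{-cN}$,*

$$
\lambda^{-7}Z_j(t)\le e_jX_j(t)\le\lambda^7Z_j(t)\qquad(1\le j\le k,\ 0\le t\le q). \tag{3.6}
$$

*Proof.* Fix $j$ and $t$, and condition on the first $t$ rounds. Let $P$ project onto the subspace of $\mathcal V_j$ orthogonal to $v_1',\dots,v_t'$. Its rank is at least $N/2$. Let $Q$ project onto the subspace of $\operatorname{range}\Pi_j$ orthogonal to $v_1,\dots,v_t$. Then

$$
X_j(t)=\|QD\xi\|,\qquad Z_j(t)\ge\|PD'\zeta\|=\delta e_j^{1/2}\|P\tilde\zeta\|. \tag{3.7}
$$

Matrices of the form $PYQ$ respect the triangular pattern and are orthogonal to all measurements of $G$. Thus $G_1=PGQ$ is a fresh Gaussian matrix, conditionally independent of $(S,S',G-G_1)$.

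Let $u^\circ=(\tilde\xi^\circ,\tilde\zeta^\circ)$ solve (3.3) with $G-G_1$ in place of $G$, and put $\xi^\circ=E_{\mathcal U}^{-1/2}\tilde\xi^\circ$. The contribution of $G_1$ to $\widetilde T$ is

$$
\widetilde T_1=e_j^{1/2}\delta^2G_1DE_{\mathcal U}^{-1/2}.
$$

On $\mathcal A$ its norm is at most $\delta^2\|G\|\le1/\lambda$, because $G_1=G_1\Pi_j$. Define

$$
a=\widetilde T_1\tilde\xi^\circ=e_j^{1/2}\delta^2G_1D\xi^\circ,\qquad z=P\tilde\zeta^\circ,\qquad\sigma=\|a\|+\|z\|.
$$

Subtracting the two systems gives $(I+J)(u-u^\circ)=(-\widetilde T_1^Tz,\ a)$. Hence, on $\mathcal A$, we have $\|u-u^\circ\|\le\sigma$, and by (3.4),

$$
\|u-u^\circ-(0,a)\|\le2\sigma/\lambda. \tag{3.8}
$$

Now condition also on $(S,S',G-G_1)$, but not on $\mathcal A$. Then $z$ is fixed, and $a$ is an isotropic centered Gaussian vector in $\operatorname{range}P$. Except with probability $Ce^{-cN}$,

$$
\|a\|\ge\tfrac12\sqrt{N/d}\;e_j^{1/2}\delta^2\|QD\xi^\circ\|,\qquad a^Tz\ge-\tfrac12\|a\|\|z\|.
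$$

The second inequality implies $\|a+z\|\ge\sigma/2$. On $\mathcal A$, (3.8) then gives $\|P\tilde\zeta\|\ge\sigma/4$, and so $Z_j(t)\ge\delta e_j^{1/2}\sigma/4$ by (3.7).

The first inequality and (3.8) give

$$
X_j(t)\le\|QD\xi^\circ\|+e_j^{-1/2}\|\tilde\xi-\tilde\xi^\circ\|\le3\sqrt{d/N}\,\delta^{-2}e_j^{-1/2}\sigma.
$$

Consequently $e_jX_j(t)\le12\sqrt{d/N}\,\delta^{-3}Z_j(t)\le\lambda^7Z_j(t)$.

For the opposite inequality, interchange $(\mathcal U,S,D,\xi,E_{\mathcal U})$ with $(\mathcal V,S',D',\zeta,E_{\mathcal V}^{-1})$, replace $T$ by $-T^T$, and reverse the order of the layers. This preserves the form of (3.3) and replaces $e_j$ by $e_j^{-1}$. A union bound over $j$ and $t$ completes the proof. ∎

We can now prove the main result.

**THEOREM 3.5.** *There are absolute constants $C,c>0$ with the following property. Let $\chi\ge C$, let $p\ge4$ be an integer, let $\varepsilon\le(\chi p)^{-C}$, and choose either error criterion. There are a vector $b$ and a diagonal matrix $E$ with $p$ distinct eigenvalues,*

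$$
\operatorname{cond}(E)\le(\chi p)^{Cp},\qquad n\le C(\chi p)^2\log(1/\varepsilon),
$$

*for which the following holds. For every matrix-free method that uses at most*

$$
c\,\chi\,p\log(1/\varepsilon)
$$

*products, there is a matrix $A$ with $\|A\|\le1$, $\operatorname{cond}(A)\le3$ and $\chi(A,E)\le\chi$ on which the method meets the criterion with probability at most $\varepsilon$. For the energy criterion one may take $b=E^{-1/2}\mathbf 1$, where $\mathbf 1$ is the vector of ones.*

*Proof.* Take $k=p-2$, $\gamma=\lfloor c_1\chi\rfloor$ and $N=\lceil C_1\gamma k\log(1/\varepsilon)\rceil$, with $c_1$ small and $C_1$ large. By Lemma 3.2, the matrix $A/3$ has the required properties on $\mathcal A$. A method for $A/3$ yields a method for $A$ with the same guarantee, so we work with (3.1). We may assume that $\gamma\ge8$ and $\varepsilon\le\lambda^{-100}$.

Fix the internal randomness of the method. Let $q$ be one more than its allowed number of products, and use round $q$ to apply $A^T$ to its output $y=(w,r)$. For $C_1$ large, $q\le N/2$, and $\mathcal A$ and the conclusions of Lemmas 3.3 and 3.4 hold together with probability at least $1-\varepsilon/2$. We show that the method fails on this event. Suppose instead that it succeeds.

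*Every layer must make progress.* Since $DSw\in\operatorname{span}\{v_1,\dots,v_q\}$, we have $X_j(q)\le\|\Pi_jS(w^*-w)\|$.

For the forward criterion, let $b_2$ be a unit vector in $\mathcal U_1$ and let the other blocks of $b$ vanish. Then (3.4) gives $X_j(0)\ge\delta/2$ for $j\ge1$, while $X_j(q)\le2\varepsilon$.

For the energy criterion, take $b=E^{-1/2}\mathbf 1$, so that $\|b\|_E=\sqrt n$. By (3.4), the component of $\tilde\xi$ in $\mathcal U_j$ has norm at least $\sqrt N-\sqrt n/\lambda\ge\sqrt n/\lambda$. Thus $X_j(0)\ge\lambda^{-3}\sqrt{n/e_j}$, while $X_j(q)\le\varepsilon\sqrt{n/e_j}$.

In both cases,

$$
X_j(0)>0,\qquad X_j(q)\le\lambda^3\varepsilon\,X_j(0)\qquad(1\le j\le k). \tag{3.9}
$$

*Progress consumes volume.* For $2\le j\le k$, define the nonnegative numbers

$$
\psi_j(t)=\log\frac{\ell_j(t)}{\ell_{j-1}(t)}+\log\frac{\ell_{j-1}'(t)}{\ell_j'(t)}.
$$

We claim that if $t_1<t_2$, $X_j(t_1)>0$ and $X_j(t_2)\le\lambda^{-31}X_j(t_1)$, then

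$$
\sum_{t_1<t\le t_2}\psi_j(t)\ge\log\frac{\lambda-1}2\ge\frac12\log\lambda. \tag{3.10}
$$

By (3.6) and monotonicity in $j$, at all times

$$
\lambda^{-7}e_jX_j\le Z_{j-1}\le\lambda^{23}e_jX_j,\qquad X_{j-1}Z_j\le\lambda^{-2}X_jZ_{j-1}.
$$

The first relation shows that $Z_{j-1}(t_1)>0$ and $Z_{j-1}(t_2)\le Z_{j-1}(t_1)/\lambda$. The second shows that at time $t_1$, either $X_{j-1}\le X_j/\lambda$ or $Z_j\le Z_{j-1}/\lambda$. In the first case apply Lemma 3.1 to $\Pi_{j-1}$ and $\Pi_j$. In the second case apply it to $\Pi_j'$ and $\Pi_{j-1}'$. This proves (3.10).

*Counting.* By Lemma 3.3, $\psi_j(t)\le\log16<\frac12\log\lambda$. So (3.10) shows that a single round cannot reduce $X_j$ by a factor $\lambda^{31}$.

For fixed $j$, divide time into consecutive intervals, ending each one as soon as $X_j$ has fallen by a factor $\lambda^{31}$ since its start. Each interval reduces $X_j$ by less than $\lambda^{62}$. If $h$ intervals are completed, then $X_j(q)\ge\lambda^{-62h-31}X_j(0)$. Comparison with (3.9), using $\varepsilon\le\lambda^{-100}$, gives $h\log\lambda\ge\log(1/\varepsilon)/124$. By (3.10),

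$$
\sum_{t=1}^q\psi_j(t)\ge\frac1{248}\log\frac1\varepsilon\qquad(2\le j\le k).
$$

The sum over $j$ telescopes, and (3.5) yields

$$
q\ge\frac{\gamma(k-1)}{2480}\log\frac1\varepsilon.
$$

This is a contradiction when $c$ is small enough.

The method therefore succeeds with probability at most $\varepsilon/2$, also after averaging over its internal randomness. Conditionally on $\mathcal A$ this probability is at most $\varepsilon$, so some matrix in $\mathcal A$ has the stated property. ∎

The theorem also gives bounds that do not refer to layers. In the following, a method must succeed with probability at least $1/2$ on every admissible system.

**COROLLARY 3.6.**

*(i) Suppose $\chi\ge C$, $\kappa\ge\chi^C$ and $\varepsilon\le(\chi\log\kappa)^{-C}$. For systems with $\chi(A,E)\le\chi$ and $\operatorname{cond}(E)\le\kappa$, the optimal worst-case number of products for energy error $\varepsilon$ lies between*

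$$
c\,\frac{\chi\log\kappa\,\log(1/\varepsilon)}{\log(\chi\log\kappa)}\qquad\text{and}\qquad C\,\chi\log\kappa\,\log(1/\varepsilon).
$$

*The lower bound also holds for forward error.*

*(ii) For systems with $\chi(A,E)\le C$ and unrestricted weights, forward error $\varepsilon$ requires at least $\varepsilon^{-c}$ products for all sufficiently small $\varepsilon$.*

*Proof.* Let $C_0$ be the constant in Theorem 3.5. For the lower bound in (i), take $p=\lfloor\log\kappa/(C_0\log(\chi\log\kappa))\rfloor$. The upper bound is Lemma 2.1, since $\|y^*\|_M\le\|b\|_E$. For (ii), take $\chi=C_0$ and $p=\lfloor\varepsilon^{-1/C_0}/C_0\rfloor$. ∎

Part (i) excludes a bound of the form $O(\chi\log(\kappa/\varepsilon))$: the ill-conditioning cannot be paid for once, in a setup phase. Part (ii) excludes any linear convergence rate that depends on $\chi$ alone.

## 4. Application to semidefinite programming.

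Consider the semidefinite program

$$
\min\ \operatorname{tr}(C_*X)\quad\text{subject to}\quad\operatorname{tr}(A_iX)=\beta_i\ \ (1\le i\le m),\quad X\succeq0,
$$

with dual slack matrix $Z$. On the central path $XZ=\mu I$. The predictor step solves a system of the form (1.1) with $E=X\otimes Z^{-1}$; see [7, Section 4]. Functions of $E$ can be applied after one eigendecomposition of $X$, so our cost model is natural when the constraints are expensive to evaluate.

Suppose the data matrices are diagonal, and write $X=\operatorname{diag}(x)$ and $Z=\operatorname{diag}(z)$. The off-diagonal unknowns then decouple. With the diagonals of the $A_i$ as the rows of $A$, the dual predictor step satisfies

$$
AEA^T\Delta y=AEz,\qquad E=XZ^{-1}. \tag{4.4}
$$

The hard systems of Section 3 occur in this way, with the actual right-hand side of the algorithm.

**COROLLARY 4.1.** *Let $\mu$ be sufficiently small and $\varepsilon\le(\log(1/\mu))^{-C}$. Consider diagonal semidefinite programs with $\|A\|\le1$ whose central point at $\mu$ is given and satisfies $\mu I\preceq X,Z\preceq I$ and $\chi(A,XZ^{-1})\le C$. Any matrix-free method that computes $\Delta y$ to relative accuracy $\varepsilon$ in the $M$-norm, with probability at least $1/2$ on each such program, needs*

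$$
\Omega\!\left(\frac{\log(1/\mu)\,\log(1/\varepsilon)}{\log\log(1/\mu)}\right)
$$

*products in the worst case. A deterministic method achieves this accuracy with $O(\log(1/\mu)\log(1/\varepsilon))$ products.*

*Proof.* Take the systems for the energy criterion in Corollary 3.6(i), with constant $\chi$ and $\kappa=\mu^{-2}$. Rescale $E$ so that its spectrum lies in $[\mu,1/\mu]$, and put

$$
x=\sqrt\mu\,E^{1/2}\mathbf 1,\qquad z=\sqrt\mu\,E^{-1/2}\mathbf 1.
$$

Choose the objective matrix $\operatorname{diag}(z)$ and the constraint values $Ax$. Supplying these values to the method amounts to one additional product.

The point $(X,0,Z)$ is strictly feasible and satisfies $XZ=\mu I$, so it lies on the central path. The entries of $x$ and $z$ lie in $[\mu,1]$, and $XZ^{-1}=E$. The vector $z$ in (4.4) is a multiple of the vector $b$ in Theorem 3.5, and $\|\Delta y\|_M\le\|z\|_E$. This proves the lower bound. The upper bound is Lemma 2.1. ∎

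The hard programs depend on $\mu$ and $\varepsilon$, and their weights occupy many scales. There is thus no conflict with the results of [3, 13], which concern the approach to the solution of a fixed program whose eigenvalues separate into boundedly many clusters. For nondiagonal programs, Section 2 applies whenever a bound on $\chi(A,E)$ is available. We do not claim that such a bound holds uniformly along every central path.

## 5. Conclusions and future work.

For $\chi$ above an absolute constant and $p\ge4$ layers, the worst-case cost of each further digit of forward accuracy lies asymptotically between $c\chi p$ and $C\chi p\log\chi$ products. The distances between the layers can be removed from the cost. Their number cannot be removed by any choice of augmentation, low-rank modification, inner solver or randomization within the matrix-free model.

Several questions remain. One is to close the gap of $\log\chi$ in this statement, and the gap of $\log(\chi\log\kappa)$ in Corollary 3.6. Another concerns the condition measure. Our hard matrices are well conditioned for order-preserving weights, as in (1.2), but we have not bounded their Stewart–Todd constant, which allows all diagonal weights. That stronger assumption, or explicit sparsity, may permit faster methods. Finally, the iteration of Theorem 2.3 has been analyzed only in exact arithmetic, and its behavior in floating point remains to be studied.

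## REFERENCES

[1] E. Y. BOBROVNIKOVA AND S. A. VAVASIS, *Accurate solution of weighted least squares by iterative methods*, SIAM J. Matrix Anal. Appl., 22 (2001), pp. 1153–1174.

[2] M. BRAVERMAN, E. HAZAN, M. SIMCHOWITZ, AND B. WOODWORTH, *The gradient complexity of linear regression*, in Proceedings of the 33rd Conference on Learning Theory, 2020, pp. 627–647.

[3] H.-M. CHIU AND R. Y. ZHANG, *Well-conditioned primal-dual interior-point method for accurate low-rank semidefinite programming*, arXiv:2407.14013, 2024.

[4] K. R. DAVIDSON AND S. J. SZAREK, *Local operator theory, random matrices and Banach spaces*, in Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, Amsterdam, 2001, pp. 317–366.

[5] M. DEREZIŃSKI, E. N. EPPERLY, AND R. A. MEYER, *The matrix-vector complexity of Ax = b*, arXiv:2602.04842, 2026.

[6] G. H. GOLUB AND C. GREIF, *On solving block-structured indefinite linear systems*, SIAM J. Sci. Comput., 24 (2003), pp. 2076–2092.

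[7] C. GREIF AND M. L. OVERTON, *An analysis of low-rank modifications of preconditioners for saddle point systems*, Electron. Trans. Numer. Anal., 37 (2010), pp. 307–320.

[8] M. R. HESTENES, *Multiplier and gradient methods*, J. Optim. Theory Appl., 4 (1969), pp. 303–320.

[9] M. LI, G. L. MILLER, AND R. PENG, *Iterative row sampling*, in Proceedings of the 54th IEEE Symposium on Foundations of Computer Science, 2013, pp. 127–136.

[10] J. LOTTES, *Optimal polynomial smoothers for multigrid V-cycles*, arXiv:2202.08830, 2023.

[11] G. W. STEWART, *On scaled projections and pseudoinverses*, Linear Algebra Appl., 112 (1989), pp. 189–193.

[12] M. J. TODD, *A Dantzig–Wolfe-like variant of Karmarkar's interior-point linear programming algorithm*, Oper. Res., 38 (1990), pp. 1006–1018.

[13] K.-C. TOH, *Solving large scale semidefinite programs via an iterative solver on the augmented systems*, SIAM J. Optim., 14 (2003), pp. 670–698.

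[14] S. A. VAVASIS, *Stable numerical algorithms for equilibrium systems*, SIAM J. Matrix Anal. Appl., 15 (1994), pp. 1108–1131.
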